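# Exact Variable Selection for Classification with Reweighted Derivative-Induced Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Lv and Wang (2020) showed that a support vector machine (SVM) with a derivative penalty retains all informative variables, and left open whether it can discard all the others. We prove that it can, without thresholding, once its adaptive weights are iterated. When the hinge risk has a minimizer in the reproducing kernel Hilbert space (RKHS), finitely many reweighting steps recover the active set exactly, under a signal condition free of the dimension. For the Gaussian kernel, such a minimizer typically does not exist. We show that coordinatewise reweighting then recovers exactly the variables of the Bayes rule, without any smoothness of the conditional probability. In fixed dimension, the signal strength this requires is minimax optimal up to logarithmic factors.

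**Key words and phrases:** Bayes rule, iterative reweighting, reproducing kernel Hilbert space, selection consistency, support vector machine.

## 1. Introduction

Let $(\mathbf x,y)$ take values in $\mathcal X\times\{-1,1\}$, where $\mathbf x=(x^1,\dots,x^p)$, and let $\eta(\mathbf x)=P(y=1\mid\mathbf x)$. The Bayes rule $\operatorname{sign}(2\eta-1)$ often involves only a few coordinates, and we wish to identify them without a linear or additive model. Following the regression method of Rosasco et al. (2013), He, Lv and Wang (2020) add the empirical norms of the partial derivatives to the kernel SVM objective. They select the variables whose fitted derivatives are nonzero. Their Theorem 2 states that the selected set contains the active set with probability tending to one, and they pose the reverse inclusion as an open problem.

Selection consistency is known for other procedures. He, Wang and Lv (2021) threshold the derivatives of a kernel ridge fit, and He, Ge and Feng (arXiv:1901.00615) extend this to losses that include the hinge loss. Both assume that the target function lies in the RKHS. Kang and Shin (2021), building on Yang, Lv and Wang (2016), fit the gradients as separate functions, and need a twice differentiable loss and target. Dasgupta, Goldberg and Kosorok (2019) eliminate variables by comparing regularized risks. Györfi, Linder and Walk (2025) use nearest neighbors to test whether a given subset preserves the Bayes risk. None of these results gives exact zeros for the derivative-penalized SVM.

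We keep the objective and selection rule of He, Lv and Wang (2020), as well as the reciprocal form of their weights. We change only the fit from which the weights are computed. This gives three improvements.

First, in their setting, we obtain exact selection (Theorem 1). For a bounded active set, the signal may be polynomially weaker than in their theorem or that of He, Ge and Feng, and $p$ is unrestricted.

Second, we remove the assumption that the hinge risk has a minimizer in the RKHS, and recover the variables of the Bayes rule itself (Theorem 2). The result covers the ordinary Gaussian kernel, although its RKHS contains no nonzero function that is free of a coordinate.

Third, in fixed dimension, no method can weaken the signal condition of Theorem 2 by more than logarithmic factors (Theorem 3).

Iterative reweighting is a familiar device for linear models (Candès, Wakin and Boyd (2008); Zou and Li (2008); Zhang (2013)). Here it lets us avoid the construction of a restricted solution, which is the obstacle identified by He, Lv and Wang (2020). Each step at least halves every noninformative derivative, and a sufficiently large weight then makes that derivative exactly zero.

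Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Proposed Methodology

### 2.1. Kernel SVM

Let $\mathcal X\subset\mathbb R^p$ be the closure of a bounded open set, and let $K$ be a twice continuously differentiable kernel with RKHS $\mathcal H_K$. Then $f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_K$ and $\partial_lf(\mathbf x)=\langle f,\partial_lK_{\mathbf x}\rangle_K$ (Zhou (2008)). We observe independent copies $(\mathbf x_i,y_i)$, $i\le n$, of $(\mathbf x,y)$. Write $[p]=\{1,\dots,p\}$, $\|g\|_\rho^2=Eg(\mathbf x)^2$ and $\|g\|_n^2=n^{-1}\sum_ig(\mathbf x_i)^2$.

Let $\mathcal E(f)=E(1-yf(\mathbf x))_+$, and let $\mathcal E_n$ be its sample version. For $\lambda_0>0$, put
$$J(f)=\mathcal E(f)+\lambda_0\|f\|_K^2,\qquad J_n(f)=\mathcal E_n(f)+\lambda_0\|f\|_K^2,\qquad f_0=\operatorname*{argmin}_{\mathcal H_K}J .$$
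The estimator of He, Lv and Wang (2020) solves
$$\min_{f\in\mathcal H_K}\ J_n(f)+\lambda_1\sum_{l=1}^p\pi_l\|\partial_lf\|_n ,\tag{2.1}$$
and a fit $f$ selects $\widehat{\mathcal A}(f)=\{l:\|\partial_lf\|_n>0\}$. We use the conventions $1/0=\infty$ and $\infty\cdot0=0$. Problem (2.1) is strongly convex, and its solution lies in the span of the $K_{\mathbf x_i}$ and $\partial_lK_{\mathbf x_i}$.

### 2.2. Variable selection for classification

If $\mathcal E$ attains its infimum over $\mathcal H_K$, let $f^*$ be the minimizer of least norm. The target of He, Lv and Wang (2020) is
$$\mathcal A^*=\{l:\|\partial_lf^*\|_\rho>0\}.$$
This is a useful target for polynomial kernels, for example. For universal kernels it is usually degenerate.

**Proposition 1.** *Suppose $\mathcal H_K$ is dense in $C(\mathcal X)$, $\mathbf x$ has a density, and $\eta(\mathbf x)\notin\{0,1/2,1\}$ almost surely. Then either $f^*$ does not exist or $\mathcal A^*=\emptyset$.*

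We therefore also consider a target that does not involve the kernel. Let $R(f)$ be the misclassification probability of $\operatorname{sign}f$, and let $R^*$ be the Bayes risk. Let $R^*_{-l}$ be the Bayes risk when $x^l$ is not observed. Define
$$\Delta_l=R^*_{-l}-R^*,\qquad \mathcal A^\dagger=\{l:\Delta_l>0\},\qquad \Delta_{\min}=\min_{l\in\mathcal A^\dagger}\Delta_l ,$$
with $\min\emptyset=\infty$. A variable that changes $\eta$ but never changes the optimal decision lies outside $\mathcal A^\dagger$.

### 2.3. Proposed formulation

For $B\subset[p]$ and $\lambda>0$, *reweighting on $B$ at level $\lambda$* is the sequence
$$f^{(0)}=\operatorname*{argmin}_{f}J_n(f),\qquad f^{(k)}=\operatorname*{argmin}_{f}\Big\{J_n(f)+\lambda\sum_{l\in B}\frac{\|\partial_lf\|_n}{\|\partial_lf^{(k-1)}\|_n}\Big\}.\tag{2.2}$$
Every step is an instance of (2.1). We use (2.2) in two ways.

**Algorithm 1 (joint reweighting).** Run (2.2) with $B=[p]$ and $\lambda=\lambda_1$.

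**Algorithm 2 (coordinatewise reweighting).** For each $l$, run $T$ steps of (2.2) with $B=\{l\}$ at level $\lambda$, and set $\tilde g_l=\partial_lf^{(T)}$. Return the solution $\hat f$ of (2.1) with $\pi_l=\|\tilde g_l\|_n^{-1}$.

## 3. Statistical Properties

We begin with the setting of He, Lv and Wang (2020).

**Assumption 1.** $\|K_{\mathbf x}\|_K\le\kappa_1$ and $\|\partial_lK_{\mathbf x}\|_K\le\kappa_2$ for all $\mathbf x\in\mathcal X$ and $l\in[p]$.

For $I\subset[p]$, let $\widehat D_If=(n^{-1/2}\partial_lf(\mathbf x_i))_{l\in I,\,i\le n}$. Let $\sigma_I$ be the smallest positive singular value of this finite-rank operator, with $\sigma_I=\infty$ if $\widehat D_I=0$. Put $p_0=|\mathcal A^*|$ and $g_{\min}=\min_{l\in\mathcal A^*}\|\partial_lf^*\|_\rho$.

**Theorem 1.** *Suppose Assumption 1 holds, $f^*$ exists, and $p_0\ge1$. Let $t\ge1$ and*
$$e_n=2\lambda_0\|f^*\|_K\|f_0-f^*\|_K+\frac{288\kappa_1^2t}{n\lambda_0},$$
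*and assume that*
$$8e_n\le\lambda_1\le\frac{\lambda_0g_{\min}^2}{128\,p_0^2\kappa_2^2}.\tag{3.1}$$
*With probability at least $1-e^{-t}-p_0\exp\{-ng_{\min}^2/(4\kappa_2^2\|f^*\|_K^2)\}$, the iterates of Algorithm 1 satisfy*
$$\widehat{\mathcal A}(f^{(k)})=\mathcal A^*\quad\text{for every }k\ge1\text{ with }\ 2^{k+1}\sigma_{[p]\setminus\mathcal A^*}>\frac{\kappa_1g_{\min}}{\lambda_1}+4p_0\kappa_2,\tag{3.2}$$
*and $\mathcal E(f^{(k)})-\mathcal E(f^*)\le3\lambda_1+4\|f^*\|_K(\lambda_0\lambda_1)^{1/2}$ for every $k\ge1$.*

Since $\sigma_I>0$, the condition on $k$ holds after finitely many steps. No assumption is made on the weights or on the dependence among the variables. Taking $t=\log n$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose $\kappa_1$, $\kappa_2$ and $\|f^*\|_K$ are bounded, and $\|f_0-f^*\|_K\le C_1\lambda_0^\theta$ for some $\theta>0$. There are constants $C_2,C_3$ such that, if $\lambda_0=(\log n/n)^{1/(2+\theta)}$, $\lambda_1=C_2\lambda_0^{1+\theta}$ and*
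$$g_{\min}^2\ge C_3\,p_0^2\,(\log n/n)^{\theta/(2+\theta)},$$
*then (3.2) holds with probability tending to one, whatever the growth of $p$. The excess hinge risk is $O_p\{(\log n/n)^{1/2}\}$.*

The approximation condition is that of He, Ge and Feng, and is the case $\lambda_1=0$ of the one in He, Lv and Wang (2020). For bounded $p_0$, and ignoring powers of $\log n$, the results compare as follows.

| Result | Required order of $g_{\min}^2$ | Conclusion |
|---|---|---|
| He, Lv and Wang (2020) | at least $\max\{pn^{-3/16},n^{-\theta/4}\}$ | $\widehat{\mathcal A}\supset\mathcal A^*$ |
| He, Ge and Feng | $(\log p)^{1/2}n^{-\min\{3/16,\theta/4\}}$ | equality after thresholding |
| Corollary 1 | $n^{-\theta/(2+\theta)}$ | equality without thresholding |

Note that $\theta/(2+\theta)>\min\{3/16,\theta/4\}$ for every $\theta>0$.

We now drop the existence of $f^*$ and turn to $\mathcal A^\dagger$. Fix an integer $s$ with $1\le s\le p$.

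**Assumption 2.** $\mathcal X=[0,1]^p$, and $\mathbf x$ has a density with values in $[c_0,1/c_0]$, for some $c_0>0$.

**Assumption 3.** $|\mathcal A^\dagger|\le s$, and there is a Bayes rule $b:\mathcal X\to\{-1,1\}$ that depends only on the coordinates in $\mathcal A^\dagger$. With $\tau(\mathbf x)=\inf\{\|\mathbf x-\mathbf x'\|:b(\mathbf x')\ne b(\mathbf x)\}$, there are $\beta,L>0$ such that
$$E\big[\,|2\eta(\mathbf x)-1|\,1\{\tau(\mathbf x)\le u\}\big]\le Lu^\beta\qquad\text{for all }u>0 .$$

The display is the margin-noise condition of Steinwart and Christmann (2008, Chapter 8). If the decision boundary is a finite union of Lipschitz graphs, it holds with $\beta=1$ under Assumption 2. The function $\eta$ may be discontinuous and may depend on all $p$ variables.

For $S\subset[p]$, let $k_S(\mathbf x,\mathbf x')=\exp\{-\|\mathbf x_S-\mathbf x'_S\|^2/(2h^2)\}$, with $k_\emptyset=1$. We use $K=N^{-1}\sum_{S\in\mathcal S}k_S$, where $N=|\mathcal S|$, in two cases:

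- **Gaussian kernel:** $\mathcal S=\{[p]\}$ and $s=p$.
- **Gaussian ANOVA kernel:** $\mathcal S=\{S:|S|\le s\}$.

For a fixed $\zeta>0$, the bandwidth must satisfy
$$h\le1,\qquad Nh^{-s}\le n^{1-\zeta},\qquad\text{and, for the Gaussian kernel, }\ h\le n^{-\zeta-1/(2p)} .\tag{3.3}$$
Set
$$v_n=\Big(\frac{N\log n}{nh^s}\Big)^{1/2},\qquad r_n=h^\beta+v_n ,$$
and run Algorithm 2 with
$$\lambda_0=\frac{\log n}{nv_n},\qquad 0<\lambda_1\le\frac hn,\qquad T\ge n^{1/s}\log^2n .\tag{3.4}$$

**Theorem 2.** *Suppose Assumptions 2 and 3, (3.3) and (3.4) hold. There are constants $C_4$ and $n_0$, depending only on $(s,\beta,L,c_0,\zeta)$, with the following property. If $n\ge n_0$ and*
$$C_4r_n\le\lambda\le\frac{\Delta_{\min}}{3\log n},$$
*then, with probability at least $1-2/n$,*
$$\widehat{\mathcal A}(\hat f)=\mathcal A^\dagger\qquad\text{and}\qquad R(\hat f)-R^*\le C_4r_n .$$

Two choices of $(h,\lambda)$ are of particular interest. In each, (3.3) holds for a small enough $\zeta$ and all large $n$.

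**Corollary 2.** *Suppose Assumptions 2 and 3 hold, and tune by (3.4).*

*(i) Use the Gaussian kernel with $h=n^{-2/(3p)}$ and $\lambda=(\log n)^{-2}$. For every fixed distribution, $P(\widehat{\mathcal A}(\hat f)=\mathcal A^\dagger)\to1$.*

*(ii) Use the ANOVA kernel with $p^s\le n^{1-\zeta'}$ for some $\zeta'>0$, or the Gaussian kernel with fixed $p>2\beta$. Let $h=(N\log n/n)^{1/(2\beta+s)}$ and $\lambda=C_4r_n$. Then the conclusions of Theorem 2 hold for large $n$ whenever*
$$\Delta_{\min}\ge6C_4\Big(\frac{N\log n}{n}\Big)^{\beta/(2\beta+s)}\log n .$$

The tuning in (i) depends only on $n$ and $p$. In (ii), the ANOVA kernel gives an exponent that involves $s$ rather than $p$. That exponent cannot be improved.

**Theorem 3.** *Fix $s\le p$, $\beta$ and $L$. Let $\mathcal P_n$ consist of the distributions with $\mathbf x$ uniform on $[0,1]^p$ that satisfy Assumption 3 and $\Delta_{\min}\ge c\,n^{-\beta/(2\beta+s)}(\log n)^{-2}$. If $c=c(s,\beta,L)>0$ is small enough, then*
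$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal A}}\ \sup_{P\in\mathcal P_n}P(\widetilde{\mathcal A}\ne\mathcal A^\dagger)\ge\frac12 ,$$
*where the infimum is over all selectors based on $n$ observations.*

## 4. Conclusion

With iterated weights, the derivative-penalized SVM selects exactly the active variables of the hinge-risk minimizer when that minimizer exists. With coordinatewise weights and Gaussian kernels, it selects exactly the variables of the Bayes rule, at a nearly optimal signal strength in fixed dimension.

The results concern exact minimizers of the convex programs, and we do not claim that a single reweighting step suffices. Algorithm 2 solves about $pT$ programs, and its optimal tuning uses the constants in Assumptions 2 and 3. A logarithmic gap remains between Corollary 2 and Theorem 3, and we do not claim that the dependence on $p$ in Corollary 2(ii) is optimal.

## A. Appendix

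### A.1. Technical proofs

**Proof of Proposition 1.** Continuous functions are dense in $L^1$ of the design, and the loss is Lipschitz. Hence $f^*$, if it exists, minimizes $\mathcal E$ over all measurable functions. For $\eta\notin\{0,1/2,1\}$, the conditional hinge risk has the unique minimizer $\operatorname{sign}(2\eta-1)$. So $f^*\in\{-1,1\}$ almost surely. The gradient of a $C^1$ function vanishes Lebesgue almost everywhere on each level set, and thus $\mathcal A^*=\emptyset$. ∎

Put $Q(f)=J(f)-J(f_0)$ and $Q_n(f)=J_n(f)-J_n(f_0)$. Strong convexity gives $Q(f)\ge\lambda_0\|f-f_0\|_K^2$. The first lemma is a two-sided form of a bound of Sridharan, Shalev-Shwartz and Srebro (2008). It is proved in Appendix A.2.

**Lemma 1.** *Under Assumption 1, let $t\ge1$ and $\epsilon_n=288\kappa_1^2t/(n\lambda_0)$. With probability at least $1-e^{-t}$,*
$$|Q_n(f)-Q(f)|\le Q(f)/2+\epsilon_n\qquad\text{for all }f\in\mathcal H_K .$$

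**Lemma 2.** *Under Assumption 1, let $f$ minimize $J_n(f)+\sum_lw_l\|\partial_lf\|_n$, where $w_l\in[0,\infty]$. If $\sigma_I\min_{l\in I}w_l>\kappa_1+\kappa_2\sum_{l\notin I}w_l$, then $\widehat D_If=0$.*

**Proof.** Suppose not. Let $f'$ be the orthogonal projection of $f$ onto $\ker\widehat D_I$, and let $d=\|f-f'\|_K>0$. Then
$$\sum_{l\in I}\|\partial_lf\|_n\ge\|\widehat D_If\|\ge\sigma_Id .$$
Replacing $f$ by $f'$ therefore lowers the penalty on $I$ by at least $d\,\sigma_I\min_{l\in I}w_l$. It does not increase the RKHS norm, and it raises the other terms by at most $d(\kappa_1+\kappa_2\sum_{l\notin I}w_l)$. This contradicts optimality. ∎

**Proof of Theorem 1.** Write $g=g_{\min}$, $a_l^k=\|\partial_lf^{(k)}\|_n$ and $d_k=\|f^{(k)}-f^*\|_K$. Almost surely, $\|\partial_lf^*\|_n=0$ for every $l\notin\mathcal A^*$. The variables $\{\partial_lf^*(\mathbf x_i)\}^2$ lie in $[0,\kappa_2^2\|f^*\|_K^2]$. For $l\in\mathcal A^*$, the multiplicative Chernoff bound therefore gives
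$$P(\|\partial_lf^*\|_n<g/2)\le\exp\{-ng^2/(4\kappa_2^2\|f^*\|_K^2)\}.$$
We work on the event that Lemma 1 holds and $\|\partial_lf^*\|_n\ge g/2$ for all $l\in\mathcal A^*$.

For every $f$,
$$\|f^*\|_K^2-\|f\|_K^2\le2\|f^*\|_K\|f-f^*\|_K .\tag{A.1}$$
Since $\mathcal E(f^*)\le\mathcal E(f_0)$, this gives $Q(f^*)+\epsilon_n\le e_n$. Also $\lambda_0\|f-f^*\|_K^2\le2Q(f)+2Q(f^*)$. By Lemma 1,
$$J_n(f)-J_n(f^*)\ge\tfrac12Q(f)-\tfrac32Q(f^*)-2\epsilon_n\ge\tfrac14\lambda_0\|f-f^*\|_K^2-2e_n .\tag{A.2}$$

We show by induction that $d_k^2\le4\lambda_1/\lambda_0$. By (3.1), this bound implies $p_0\kappa_2d_k\le g/4$, and hence $a_l^k\ge g/4$ for $l\in\mathcal A^*$. For $k=0$, it follows from (A.2) and $8e_n\le\lambda_1$. In particular, $a_l^0\le g/4$ for $l\notin\mathcal A^*$.

Suppose the bound holds at $k-1$, and put $W=4\lambda_1p_0\kappa_2/g$. The penalty on $\mathcal A^*$ at step $k$ is then $W$-Lipschitz in $\|\cdot\|_K$. Comparing $f^{(k)}$ with $f^*$ gives
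$$J_n(f^{(k)})+\lambda_1\sum_{l\notin\mathcal A^*}\frac{a_l^k}{a_l^{k-1}}\le J_n(f^*)+Wd_k .\tag{A.3}$$
By (3.1), $Wd_k\le\lambda_0d_k^2/8+2W^2/\lambda_0\le\lambda_0d_k^2/8+\lambda_1/4$. Together with (A.2), this yields
$$\frac{\lambda_0}{8}d_k^2+\lambda_1\sum_{l\notin\mathcal A^*}\frac{a_l^k}{a_l^{k-1}}\le\frac{\lambda_1}2 .$$
This completes the induction. It also shows that $a_l^k\le a_l^{k-1}/2$ for $l\notin\mathcal A^*$.

At step $k$, the penalty coefficients are thus at least $2^{k+1}\lambda_1/g$ outside $\mathcal A^*$, and at most $4\lambda_1/g$ on $\mathcal A^*$. Lemma 2 now gives (3.2).

Finally, $Wd_k\le\lambda_1$, so (A.3) and Lemma 1 give $Q(f^{(k)})\le3Q(f^*)+4\epsilon_n+2\lambda_1\le3\lambda_1$. By (A.1),
$$\mathcal E(f^{(k)})-\mathcal E(f^*)\le Q(f^{(k)})+2\lambda_0\|f^*\|_Kd_k ,$$
which proves the risk bound. ∎

Lemmas 3–5 assume the setting of Theorem 2. From here on, $C$ is a constant depending only on $(s,\beta,L,c_0,\zeta)$, and $n$ is large in terms of the same quantities. We may take $\kappa_1=1$ and $\kappa_2=1/h$. We also have
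$$N/h\le n,\qquad p\le sn,\qquad \lambda_0^{-1}\le n,\qquad v_n\ge n^{-1/2}.$$
Since $NK-k_S$ is positive semidefinite, $\|f\|_K\le N^{1/2}\|f\|_{k_S}$ for $S\in\mathcal S$.

**Lemma 3.** *With probability at least $1-Cn^{-2}$, for all $l\in\mathcal A^\dagger$ and $f\in\mathcal H_K$,*
$$\|\partial_lf\|_\rho^2\le2\|\partial_lf\|_n^2+n^{-2}\|f\|_K^2 .$$

The proof is in Appendix A.2. The next lemma bounds the cost of prescribing derivatives at the sample points.

**Lemma 4.** *With probability at least $1-Cn^{-2}$, there are $u_{il}\in\mathcal H_K$, for $i\le n$ and $l\le p$, such that*
$$\partial_{l'}u_{il}(\mathbf x_{i'})=1\{i'=i,\ l'=l\},\qquad\|u_{il}\|_K\le U_n:=\exp(Cn^{1/s}\log n).$$
*On this event, $\sigma_{\{l\}}\ge1/(nU_n)$ for every $l$.*

**Proof.** Fix $i$, $l$, and a set $S\in\mathcal S$ of size $s$ that contains $l$. Let $D=\lceil sn^{1/s}\rceil$. The polynomials in $\mathbf x_S$ of degree at most $D$ form a space of dimension $\binom{D+s}{s}\ge n$. Hence there is one, $P$, that vanishes at every $\mathbf x_{i'}$ with $i'\ne i$ and has $\sup_{[0,1]^S}|P|=1$. Choose it as a measurable function of those points, so that it is independent of $\mathbf x_i$.

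The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{[0,1]^S}|P|\le\{4s/\operatorname{vol}(F)\}^D\sup_F|P|$$
for every $F\subset[0,1]^S$ of positive volume. So $\{|P|\le n^{-4D}\}$ has volume at most $4sn^{-4}$. By Assumption 2 and a union bound, $|P(\mathbf x_i)|>n^{-4D}$ for all pairs $(i,l)$, with probability at least $1-Cn^{-2}$. Define
$$u_{il}(\mathbf x)=(x^l-x_i^l)\,\frac{P(\mathbf x)^2}{P(\mathbf x_i)^2}\,k_S(\mathbf x,\mathbf x_i).$$
This function has the stated derivatives.

The polynomial $(x^l-x_i^l)P(\mathbf x)^2$ has degree at most $D'=2D+1$, and is bounded by one on the cube. By Markov's inequality for polynomials, its partial derivatives of all orders are bounded there by $(2D'^2)^{D'}$. Next, $k_S(\mathbf x,\mathbf x')=\sum_\alpha\varphi_\alpha(\mathbf x)\varphi_\alpha(\mathbf x')$, where $\alpha$ runs over multi-indices on $S$ and
$$\varphi_\alpha(\mathbf x)=\frac{(\mathbf x-\mathbf x_i)^\alpha\,k_S(\mathbf x,\mathbf x_i)}{h^{|\alpha|}\sqrt{\alpha!}} .$$
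Thus $\|\varphi_\alpha\|_{k_S}\le1$. Expanding the polynomial at $\mathbf x_i$ and using $h\le1$ gives
$$\|u_{il}\|_K\le N^{1/2}n^{8D}(D'+1)^s(2D'^2)^{D'}\le U_n .$$
Finally, $\mathbf c\mapsto n^{1/2}\sum_ic_iu_{il}$ is a right inverse of $\widehat D_{\{l\}}$, with norm at most $nU_n$. ∎

**Lemma 5.** *On the event of Lemma 4, there is $f^\circ\in\mathcal H_K$ such that $J(f^\circ)\le2R^*+Cr_n$,*
$$\|\partial_lf^\circ\|_n=0\ \text{ for }l\notin\mathcal A^\dagger,\qquad\text{and}\qquad\|\partial_lf^\circ\|_n\le C/h\ \text{ for }l\in\mathcal A^\dagger .$$

**Proof.** We first smooth the Bayes rule, as in Steinwart and Scovel (2007). Take $S=\mathcal A^\dagger$ for the ANOVA kernel and $S=[p]$ for the Gaussian kernel. If $S=\emptyset$, the constant $f^\circ=b$ suffices.

Otherwise, regard $b$ as a function on $[0,1]^S$, and let $\Pi$ be the Euclidean projection onto that cube. Put $\tilde b(\mathbf z)=b(\Pi\mathbf z)1\{\mathbf z\in[-1,2]^S\}$. Let $\phi$ be the density of $\mathbf w\sim N(0,h^2I/2)$ on $\mathbb R^S$, and define $f_1(\mathbf x)=(\phi*\tilde b)(\mathbf x_S)$. Then $|f_1|\le1$ and $|\partial_lf_1|\le C/h$. The identity
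$$k_S(\mathbf x,\mathbf x')=(2\pi h^2)^{|S|/2}\int\phi(\mathbf x_S-\mathbf z)\phi(\mathbf x'_S-\mathbf z)\,d\mathbf z$$
gives $\|f_1\|_{k_S}^2\le(2\pi h^2)^{-|S|/2}3^{|S|}$. Hence $\lambda_0\|f_1\|_K^2\le C\lambda_0Nh^{-s}=Cv_n$.

Because $|f_1|\le1$, we have $\mathcal E(f_1)-2R^*=E[\,|2\eta-1|\,|f_1-b|\,]$. Moreover, $\tilde b(\mathbf x_S+\mathbf w)=b(\mathbf x)$ whenever $\|\mathbf w\|<\min\{\tau(\mathbf x),1\}$. Fubini's theorem and Assumption 3 give
$$\mathcal E(f_1)-2R^*\le2L\,E\|\mathbf w\|^\beta+2P(\|\mathbf w\|\ge1)\le Ch^\beta .$$
For the ANOVA kernel, take $f^\circ=f_1$.

For the Gaussian kernel, let $l\notin\mathcal A^\dagger$. Then $f_1$ is the product of $P(x^l+w^l\in[-1,2])$ and a function that is free of $x^l$ and bounded by one. So $|\partial_lf_1|\le h^{-1}e^{-1/h^2}$ on $\mathcal X$. Set
$$f^\circ=f_1-\sum_{l\notin\mathcal A^\dagger}\sum_{i=1}^n\partial_lf_1(\mathbf x_i)\,u_{il}.$$
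This removes the sample derivatives outside $\mathcal A^\dagger$ and leaves the others unchanged. By (3.3), $h^{-2}\ge n^{1/p+2\zeta}$. Therefore
$$\|f^\circ-f_1\|_K\le npU_nh^{-1}e^{-1/h^2}\le1/n ,$$
and the bound on $J$ is preserved. ∎

**Proof of Theorem 2.** We work on the events of Lemma 1 with $t=\log n$, Lemma 3 and Lemma 4. They hold together with probability at least $1-2/n$, and $\epsilon_n=288v_n$. The constants $C$ below do not depend on $C_4$, which we choose sufficiently large.

*Step 1: comparison of risks.* Let $V(f)=J_n(f)-\min J_n$. Lemma 1 gives $-\epsilon_n\le\min Q_n\le0$, and so $Q/2-\epsilon_n\le V\le3Q/2+2\epsilon_n$. The least hinge risk over all measurable functions is $2R^*$, so $2R^*\le J(f_0)\le J(f^\circ)$. Lemma 5 then gives
$$V(f^\circ)\le Cr_n,\qquad\mathcal E(f)-2R^*\le2V(f)+Cr_n\quad\text{for all }f\in\mathcal H_K.\tag{A.4}$$
Comparison with the zero function shows that every solution of (2.1) or (2.2) has $\|f\|_K^2\le\lambda_0^{-1}\le n$.

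*Step 2: a good fit uses every informative variable.* We claim that, for $l\in\mathcal A^\dagger$,
$$\|f\|_K^2\le n\ \text{ and }\ V(f)\le\lambda(1+2\log n)\quad\Longrightarrow\quad\|\partial_lf\|_n\ge n^{-1/2}.\tag{A.5}$$
Let $\mathsf E_lf=\int_0^1f\,dx^l$. This function is free of $x^l$, so $\mathcal E(\mathsf E_lf)\ge2R^*_{-l}$. Also $|f-\mathsf E_lf|\le\mathsf E_l|\partial_lf|$. By Assumption 2,
$$\mathcal E(f)-2R^*\ge2\Delta_l-c_0^{-2}\|\partial_lf\|_\rho .$$
If (A.5) failed, Lemma 3 would give $\|\partial_lf\|_\rho^2\le3/n$. Then (A.4) would give
$$2\Delta_l\le2\lambda(1+2\log n)+Cr_n<6\lambda\log n ,$$
contrary to the assumption on $\lambda$.

*Step 3: informative variables receive moderate weights.* Fix $l\in\mathcal A^\dagger$, run (2.2) on $\{l\}$, and write $a_k=\|\partial_lf^{(k)}\|_n$. Since $V(f^{(0)})=0$, we have $n^{-1/2}\le a_0\le n^{1/2}/h\le n^{3/2}$.

Suppose $a_0,\dots,a_{k-1}\ge n^{-1/2}$. Comparing $f^{(j)}$ with $f^{(j-1)}$ gives
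$$V(f^{(j)})-V(f^{(j-1)})\le\lambda(1-a_j/a_{j-1}),\qquad1\le j\le k .$$
Bound the right side by $\lambda\log(a_{j-1}/a_j)$ for $j<k$, and by $\lambda$ for $j=k$. Summing,
$$V(f^{(k)})\le\lambda\{1+\log(a_0/a_{k-1})\}\le\lambda(1+2\log n).$$
By (A.5), $a_k\ge n^{-1/2}$. By induction this holds for every $k$, and hence $\pi_l\le n^{1/2}$.

*Step 4: the other variables are removed.* Fix $l\notin\mathcal A^\dagger$, and use the same notation. If $a_{k-1}=0$, then $a_k=0$. Otherwise, comparison with $f^\circ$ gives $\lambda a_k/a_{k-1}\le V(f^\circ)\le\lambda/2$. Thus $a_k\le2^{-k}n^{3/2}$.

Since $\lambda\ge n^{-1/2}$, the penalty coefficient at step $T$ is at least $2^{T-1}n^{-2}$. By (3.4), this exceeds $nU_n$. Lemmas 2 and 4 give $a_T=0$, so $\pi_l=\infty$ and $\|\partial_l\hat f\|_n=0$.

*Step 5: the final fit.* Comparing $\hat f$ with $f^\circ$ in (2.1) gives
$$V(\hat f)\le V(f^\circ)+Cs\lambda_1n^{1/2}/h\le Cr_n\le\lambda .$$
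By (A.5) and Step 4, $\widehat{\mathcal A}(\hat f)=\mathcal A^\dagger$. The risk bound follows from (A.4) and the inequality $R(f)-R^*\le\mathcal E(f)-2R^*$ of Zhang (2004). ∎

**Proof of Theorem 3.** We use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002).

*The priors.* Let $q=\lceil\log n\rceil$, $\varepsilon=q^{-2}$, and $t_k=\{1-\cos(k\pi/q)\}/2$ for $0\le k\le q$. Lagrange interpolation gives numbers $w_k$, of sign $(-1)^k$, such that $P(-\varepsilon)=\sum_kw_kP(t_k)$ for all polynomials $P$ of degree at most $q$. Taking $P(u)=T_q(1-2u)$, with $T_q$ the Chebyshev polynomial, shows that
$$\sum_k|w_k|=T_q(1+2\varepsilon)\le\cosh(2q\sqrt\varepsilon)<4 .$$
Put $Z=\sum_kw_k^+=1+\sum_kw_k^-<4$, and define
$$\nu_0=Z^{-1}\sum_kw_k^+\delta_{t_k},\qquad\nu_1=Z^{-1}\Big(\delta_{-\varepsilon}+\sum_kw_k^-\delta_{t_k}\Big).$$
These probability measures have the same moments up to order $q$. In particular, $\vartheta\sim\nu_1$ has nonnegative mean, so $E\vartheta^+\ge E\vartheta^-\ge\varepsilon/4$.

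*The distributions.* Let $M=\lceil n^{1/(2\beta+s)}\rceil$ and $a=\min\{L,1\}M^{-\beta}$, so that $nM^{-s}a^2\le1$. Let $\psi(\mathbf u)$ be the $\beta$th power of the distance from $\mathbf u$ to the complement of $[0,1]^s$. Define
$$m(\mathbf x)=2\eta(\mathbf x)-1=a\sum_{\mathbf j\in\{0,\dots,M-1\}^s}\vartheta_{\mathbf j}\,\psi(M\mathbf x_{[s]}-\mathbf j),$$
where the $\vartheta_{\mathbf j}$ are independent, all with law $\nu_0$ or all with law $\nu_1$. Take $b=-1$ on the cells with $\vartheta_{\mathbf j}<0$, and $b=1$ elsewhere. Then $|m|\le L\tau^\beta$, which gives the margin-noise condition.

Under $\nu_0$, we have $b\equiv1$ and $\mathcal A^\dagger=\emptyset$, so the distribution lies in $\mathcal P_n$. Under $\nu_1$, fix $l\le s$ and group the cells into $M^{s-1}$ rows parallel to axis $l$. Then
$$\Delta_l=\tfrac12\big(E|m|-E|\mathsf E_lm|\big)=aM^{-s}\|\psi\|_1\sum_{\text{rows}}\min\Big\{\sum_{\mathbf j\in\text{row}}\vartheta_{\mathbf j}^+,\ \sum_{\mathbf j\in\text{row}}\vartheta_{\mathbf j}^-\Big\}.$$
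By Hoeffding's inequality, all the inner sums, for all $l\le s$, are at least $M\varepsilon/8$, except with probability at most $2sM^{s-1}e^{-M\varepsilon^2/32}=o(1)$. On that event, $\mathcal A^\dagger=[s]$ and $\Delta_{\min}\ge a\|\psi\|_1\varepsilon/8$. The distribution then lies in $\mathcal P_n$ if $c$ is small.

*Distance between the mixtures.* Given the design, the labels in different cells are independent under each mixture. Consider a cell with $n_{\mathbf j}$ observations and bump values $\psi_i\in[0,1]$. Relative to uniform signs, its labels have density
$$E_\vartheta\prod_i(1+a\vartheta\psi_iy_i)=\sum_Ia^{|I|}\,E\vartheta^{|I|}\prod_{i\in I}\psi_iy_i ,$$
where $I$ runs over subsets of those observations. Terms with $|I|\le q$ agree under the two priors, and the products $\prod_{i\in I}y_i$ are orthonormal. The total variation distance in the cell is therefore at most $\{\sum_{k>q}\binom{n_{\mathbf j}}ka^{2k}\}^{1/2}$.

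Since $E\binom{n_{\mathbf j}}ka^{2k}\le(nM^{-s}a^2)^k/k!\le1/k!$, the distance between the two mixtures is at most $M^s(q!)^{-1/2}\le2^sn(q!)^{-1/2}\to0$. The two average error probabilities of any selector thus sum to at least $1-o(1)$. ∎

### A.2. Concentration inequalities

**Proof of Lemma 1.** Let $Z(r)=\sup\{|Q_n(f)-Q(f)|:\|f-f_0\|_K\le r\}$. Symmetrization and the contraction principle give $EZ(r)\le4\kappa_1r/\sqrt n$. Changing one observation changes $Z(r)$ by at most $2\kappa_1r/n$.

Put $\varrho_j=2^j\cdot48\kappa_1\lambda_0^{-1}\sqrt{t/n}$. By McDiarmid's inequality, with probability at least $1-\sum_{j\ge0}e^{-t-j-1}\ge1-e^{-t}$, we have for all $j\ge0$
$$Z(\varrho_j)\le\frac{\kappa_1\varrho_j}{\sqrt n}\Big\{4+\sqrt{2(t+j+1)}\Big\}\le6\kappa_1\varrho_j2^{j/2}\sqrt{t/n}\le\frac{\lambda_0\varrho_j^2}8 .$$
Given $f$, take the least $j$ with $\|f-f_0\|_K\le\varrho_j$. If $j=0$, the last bound equals $\epsilon_n$. If $j\ge1$, it is at most $\lambda_0\|f-f_0\|_K^2/2\le Q(f)/2$. ∎

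**Proof of Lemma 3.** Fix $l$ and let $g=\partial_lf$. We first bound $\|g\|_\infty$. Since $g$ is a sum of functions of at most $s$ variables, its orthogonal decomposition under Lebesgue measure is
$$g=\sum_{|U|\le s}g_U,\qquad g_U=\prod_{j\in U}(1-\mathsf E_j)\prod_{j\notin U}\mathsf E_j\,g .$$
There are at most $2^sN$ terms. Let $\nu=\lceil4s/\zeta\rceil$. The derivative reproducing property gives $\|\partial^\alpha g_U\|_\infty\le2^s\|\partial^\alpha g\|_\infty\le Ch^{-\nu-1}\|f\|_K$ for $|\alpha|=\nu$.

On a subcube of $[0,1]^U$ of side $w=hn^{-\zeta/(2s)}$, approximate $g_U$ by a Taylor polynomial of degree $\nu-1$. Equivalence of norms on such polynomials gives
$$\|g_U\|_\infty\le C\{w^{-s/2}\|g_U\|_{L^2}+(w/h)^\nu h^{-1}\|f\|_K\}.$$
Sum over $U$, and use the Cauchy–Schwarz inequality and Assumption 2. Since $Nw^{-s}\le n^{1-\zeta/2}$ and $N(w/h)^\nu h^{-1}\le1/n$, we obtain
$$\|\partial_lf\|_\infty^2\le\Gamma\big(\|\partial_lf\|_\rho^2+n^{-2}\|f\|_K^2\big),\qquad\Gamma=Cn^{1-\zeta/2}\ge1 .\tag{A.6}$$

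Let $\Sigma=E[\partial_lK_{\mathbf x}\otimes\partial_lK_{\mathbf x}]$, and let $\widehat\Sigma$ be its sample version. Put $z_i=(\Sigma+n^{-2})^{-1/2}\partial_lK_{\mathbf x_i}$ and $G=E[z_1\otimes z_1]$. Then $\|G\|\le1$, and $\|z_i\|_K^2\le\Gamma$ by (A.6).

We use Theorem 7.7.1 of Tropp (2015). If $X_i$ are independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le\ell$ and $\sum_iEX_i^2\preceq\mathbf V$, then, for $u\ge\|\mathbf V\|^{1/2}+\ell/3$,
$$P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big\}\le\frac{4\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{u^2/2}{\|\mathbf V\|+\ell u/3}\Big).$$
Take $X_i=(G-z_i\otimes z_i)/n$, $\ell=1/n$, $u=1/2$, and $\mathbf V=(\Gamma/n)(G+e\otimes e)$ for a unit vector $e$. Then $\Gamma/n\le\|\mathbf V\|\le2\Gamma/n$ and $\operatorname{tr}\mathbf V\le\Gamma(\Gamma+1)/n$.

Apply the inequality to the compressions onto increasing finite-dimensional subspaces that contain $e$ and have dense union, and pass to the limit. Except with probability $4(\Gamma+1)e^{-n/(18\Gamma)}\le n^{-2}$, we obtain $\Sigma-\widehat\Sigma\preceq(\Sigma+n^{-2})/2$. This is $\Sigma\preceq2\widehat\Sigma+n^{-2}$. A union bound over $l\in\mathcal A^\dagger$ completes the proof. ∎
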